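\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,urlcolor=blue,linkcolor=blue]{hyperref}
\usepackage[margin=0.8in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\textit{\underline{#1}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Time-uniform concentration for matrix products with a fixed step size, and its failure in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z_n$ be a product of $n$ factors $I+\eta X_i$, where the step size $\eta$ is fixed and the $X_i$ are i.i.d.\ positive-semidefinite $d\times d$ matrices of norm at most one whose mean has top eigengap $\rho>0$. If $\eta\log(dL/\rho)\le c_0\rho$, we show that $\log\|Z_n\|$ stays within $O(n\eta^2+\log(d/\delta))$ of $\log\|\E Z_n\|$ for all $n$ at once, with probability at least $1-2\delta-e^{-\rho/(20\eta)}$. Here $c_0$ is an absolute constant, and $L$ is a small-ball constant that is finite for every such law. Under the same condition Oja's algorithm has mean squared error $O(\eta/\rho)$ at all large times, unless it starts orthogonal to the leading eigenvector.

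Some condition of this kind is necessary. For every $\eta\in(0,1]$ we construct i.i.d.\ projections, not all of rank one, with eigengap close to one and $\log(dL)=O(\eta^{-6})$, for which $Z_n$ loses nearly all of its growth rate. From every starting point, Oja's iterates then spend nearly all of their time nearly orthogonal to the leading eigenvector.
\end{abstract}

\section{Introduction}

Consider i.i.d.\ symmetric $d\times d$ random matrices $X_1,X_2,\dots$ with $0\preceq X_i\preceq I$ and mean $\Sigma$, and fix a step size $\eta\in(0,1]$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. The product
\[
Z_n:=(I+\eta X_n)\cdots(I+\eta X_1)
\]
generates Oja's iterates $w_n=Z_nw_0/|Z_nw_0|$. Already for scalars, $\log Z_n$ drifts away from $\log\E Z_n$ at a speed of order $\eta^2$. The any-time bound to ask for is therefore
\begin{align}\label{goal}
\big|\log\|Z_n\|-\log\|\E Z_n\|\big|\le C\big(n\eta^2+\log(d/\delta)\big)\qquad\text{for all }n,
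\end{align}
with probability about $1-\delta$. The upper bound on $\|Z_n\|$ follows from Ville's inequality. This paper is about the lower bound, which decides whether Oja's algorithm still finds the leading eigenvector $v$ of $\Sigma$ when it is left running.

Fixed-time bounds for $Z_n-\E Z_n$ were obtained in \cite{HW,KMS,HNTW}. Pham and Rinaldo \cite{PR} derived an any-time version by a submartingale argument. For a fixed step size, these results bound $\|Z_n\|$ from below only while the accumulated variance is small. The analyses of Oja's algorithm in \cite{JJKNS,HNW}, and the any-time bounds in \cite{PRS}, use a finite horizon or step sizes that tend to zero. One can also show that the iterate does not leave a neighborhood of $v$, but with a fixed step size and eigengap $\rho$ this covers only $e^{c\rho/\eta}$ steps. After that, rare runs of data can drive the iterate out, and one has to know how long it stays away.

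The closest infinite-horizon result known to us is due to De Moor, Dorsch and Schulz-Baldes \cite{DDS}, who study small random perturbations of a diagonal matrix. Among other hypotheses, they assume that the noise moves every unit vector orthogonal to the leading directions into those directions with variance at least $\beta$, and that its strength is at most a power of $\beta$. With one leading direction $\beta\le1/(d-1)$, and $\beta$ may be zero. For adversarial sequences, Oja's algorithm can have linear regret \cite{linear}, and regret bounds have been obtained by randomizing the step size \cite{memory}. These results do not decide what happens for i.i.d.\ data at a given step size.

We prove that \eqref{goal} holds once $\eta\log(dL/\rho)\le c_0\rho$ and $\delta\ge e^{-\rho/(20\eta)}$, where $L$ is the small-ball constant defined in \eqref{smallball}. No irreducibility, density or lower bound on the variance is assumed. We also prove that \eqref{goal} can fail completely at every step size, however small, with $\rho$ close to one and $\log(dL)=O(\eta^{-6})$. So for a constant eigengap, it is necessary and sufficient in the worst case that the step size be polynomially small in $\log(dL)$. We do not determine the exponent.

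\section{Settings and results}

Let $d\ge2$, let $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and let $v$ be a unit eigenvector for $\lambda_1$. Define
\begin{align*}
\rho&:=\lambda_1-\lambda_2; & M_n&:=\|\E Z_n\|=(1+\eta\lambda_1)^n;\\
V_n&:=n\eta^2; & s(x)&:=1-\ip{x}{v}^2/|x|^2 .
\end{align*}
Thus $s(x)$ is the squared sine of the angle between $x$ and $v$. Let $\cX$ be the support of $X_1$, and let $L\ge2$ satisfy
\begin{align}\label{smallball}
\Pp\Big(|\ip{y}{X_1z}|\ge\frac1L\max_{B\in\cX}|\ip{y}{Bz}|\Big)\ge\frac1L\qquad\text{for all }y,z\in\R^d .
\end{align}
A finite $L$ always exists, because the supremum norm and the mean-square norm are equivalent on the finite-dimensional space of linear functions on $\cX$. For uniform sampling from a data set of size $N\ge2$ one can take $L=N$. If $X_1=xx^\top$ and $x$ is a linear image of a uniform point on the sphere, one can take $L=O(d)$.

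\begin{thm}\label{positive}
There are absolute constants $c_0,C>0$ such that the following hold whenever
\begin{align}\label{condition}
\eta\log(dL/\rho)\le c_0\rho .
\end{align}
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$, with probability at least $1-2\delta-e^{-\rho/(20\eta)}$,
\[
-CV_n-\log\frac1\delta\ \le\ \log\frac{\|Z_n\|}{M_n}\ \le\ \frac12V_n+\frac12\log\frac d\delta\qquad\text{for all }n\ge1 .
\]
\item[(b)] For every unit vector $w_0$ with $\ip{w_0}{v}\ne0$,
\[
\E\,s(w_n)\le e^{-\eta\rho(n-n_0)}+\frac{C\eta}{\rho}\qquad\text{for all }n\ge n_0 .
\]
Here $n_0=0$ if $s(w_0)\le1/4$, and $n_0=\big\lceil(dL/\eta)^{20}+\frac{16}{\eta\rho}\log\frac{2}{|\ip{w_0}{v}|}\big\rceil$ otherwise.
\end{enumerate}
\end{thm}

\begin{thm}\label{negative}
For every $\eps\in(0,1/10]$ and every $\eta\in(0,1]$ there is a finitely supported law on orthogonal projections of some $\R^d$, with
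\[
\lambda_1\ge1-2\eps,\qquad\lambda_2\le2\eps,\qquad\log(dL)\le C_\eps\,\eta^{-6},
\]
such that for every unit vector $w_0$, almost surely,
\[
\lim_{n\to\infty}\frac{\log\|Z_n\|}{\log M_n}\le5\eps
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac1n\sum_{i<n}\ip{w_i}{v}^2\le5\eps .
\]
The constant $C_\eps$ depends only on $\eps$.
\end{thm}

\noindent\textbf{Proof of Theorem \ref{positive}.}
The time needed to come back to $v$ is not bounded uniformly over starting points, since some directions may be coupled to $v$ very weakly. We first change the basis so that these couplings are amplified while each $X_i$ hardly changes. We then show that, in the new basis, every vector comes back in polynomial time. This is much shorter than the time spent near $v$.

Put $\kappa:=\rho/\eta$ and $\Lambda:=dL/\eta$, so that $\kappa\le\Lambda/4$. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants that do not depend on $c_0$. By \eqref{condition} we have $\kappa\ge1/c_0$ and $\log\Lambda\le c_0\kappa+\log\kappa$. Taking $c_0$ small, we may thus assume that $\kappa$, $1/\eta$ and $\Lambda$ exceed any given constant and that
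\begin{align}\label{poly}
\Lambda^{30}\le e^{\kappa/100}.
\end{align}

\step{Step 1: Local estimates.}
Take a subspace that contains $v$ and is invariant under $\cX$. Let $\tilde X_i$ be a linear map of this subspace, given by a fixed function of $X_i$, which is within $\eta$ of the restriction of $X_i$ in norm. We call $x_n=(I+\eta\tilde X_n)x_{n-1}$, with $x_0\neq0$, an \emph{admissible chain}. In particular, $Z_nw_0$ is admissible.

Write $w=x_{n-1}/|x_{n-1}|$ and $s=s(w)$. Taylor's formula gives
\begin{align}
\log\frac{|x_n|}{|x_{n-1}|}&=\eta\ip{w}{X_nw}+O(\eta^2),\label{t1}\\
\log\frac{|\ip{x_n}{v}|}{|\ip{x_{n-1}}{v}|}&=\eta\frac{\ip{v}{X_nw}}{\ip vw}+O(\eta^2)\qquad\text{if }s\le1/2,\label{t2}\\
s(x_n)-s&=-2\eta\ip vw\big\langle v-\ip vww,\,X_nw\big\rangle+O(\eta^2).\label{t3}
\end{align}
The conditional means of the three main terms are, in order, at most $\eta(\lambda_1-\rho s)$, equal to $\eta\lambda_1$, and at most $-2\eta\rho s(1-s)$. The main term of \eqref{t3} has absolute value at most $2\eta\sqrt s$.

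Let $\theta=\kappa/4$. If $s\le1/2$, Hoeffding's lemma yields
\[
\E\big[e^{\theta s(x_n)}\mid x_{n-1}\big]\le e^{\theta s}\exp\big(\theta\eta(C\eta-\rho s/2)\big)\le e^{\theta s}+C .
\]
The last inequality holds because the exponent is positive only when $\theta s=O(1)$. By optional stopping, if $s(x_0)\le1/4$ and $n\ge1$,
\begin{align}\label{stay}
\Pp\big(\exists k\le n:\ s(x_k)>1/2\big)\le(e^{\theta/4}+Cn)e^{-\theta/2}\le Cne^{-\kappa/16}.
\end{align}
Away from $v$ the chain grows slowly. By \eqref{t1} and Azuma's inequality, for every $x_0$,
\begin{align}\label{slow}
\Pp\Big(s(x_k)>\tfrac14\text{ for all }1\le k\le n,\ \ \log\frac{|x_n|}{|x_0|}\ge n\eta(\lambda_1-\rho/8)\Big)\le Ce^{-c\rho^2n}.
\end{align}
Finally, let $x_0=v$. By \eqref{t2}, there is a centered martingale $Y_n$ with increments $O(\eta)$ such that, up to the first time when $s(x_n)>1/2$,
\begin{align}\label{fast}
\log|x_n|\ge n(\eta\lambda_1-C\eta^2)+Y_n .
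\end{align}

\step{Step 2: Changing the basis.}
Define
\[
\Phi(G):=\E X_1GX_1,\qquad Q:=\sum_{k\ge0}2^{-k}\Phi^k(vv^\top).
\]
Since $\|\Phi(G)\|\le\|G\|$, we have $vv^\top\preceq Q\preceq2I$. Also $\Phi(Q)\preceq2Q$. By \eqref{smallball}, $\ip{y}{Bz}^2\le L^3\,\E\ip{y}{X_1z}^2$ for all $B\in\cX$. Writing $Q$ as a sum of matrices $yy^\top$, we get
\[
BQB\preceq L^3\Phi(Q)\preceq L^4Q\qquad(B\in\cX).
\]
Hence $\ker Q$ is invariant under $\cX$, and by symmetry so is the range $\cV$ of $Q$. It contains $v$. Until the last paragraph of Step 4 we work in $\cV$.

Choose an orthonormal basis of $\cV$ in which $Q=\diag(q_j^2)$ with $q_1\ge q_2\ge\dots>0$. Then
\[
1\le q_1\le\sqrt2,\qquad|v_j|\le q_j,\qquad|B_{ij}|=|B_{ji}|\le L^2q_j/q_i\quad(i<j,\ B\in\cX).
\]
Let $S=\diag(\sigma_j)$, where $\sigma_1=1$ and $\sigma_{j+1}/\sigma_j=\min\{1,\Lambda^3q_{j+1}/q_j\}$. For $i<j$, either $\sigma_i=\sigma_j$ or $1>\sigma_j/\sigma_i\ge\Lambda^3q_j/q_i$. So the entries of $SBS^{-1}-B$ are at most $L^2\Lambda^{-3}$ in absolute value, and those of $S^{\pm1}v-v$ are at most $\sqrt2\Lambda^{-3}$. Therefore
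\begin{align}\label{S}
\|SBS^{-1}-B\|\le\eta,\qquad|S^{\pm1}v-v|\le\eta,\qquad S\preceq I,\qquad S^2\preceq\Lambda^{6d}Q .
\end{align}
From now on a tilde denotes conjugation by $S$, as in $\tilde X_i=SX_iS^{-1}$ and $\tilde Z_n=SZ_nS^{-1}$. Both $\tilde X_i$ and $\tilde X_i^\top$ generate admissible chains.

For $P\succ0$, put $|u|_P^2=\ip{u}{Pu}$ and let $\|\cdot\|_P$ be the corresponding operator norm. Suppose that $R\ge\log\Lambda$ and that $\|\tilde B^\top\|_P\le e^R$ for all $B\in\cX$. We claim that
\begin{align}\label{observe}
\log\|P\|\le\log|u|_P^2+Cd^2R\qquad\text{whenever }|u|=1\text{ and }s(u)\le1/2 .
\end{align}

To see this, let $P'=S^{-1}PS^{-1}$. Then $\|B\|_{P'}\le e^R$ for $B\in\cX$, and hence $\|\Sigma\|_{P'}\le e^R$. Set
\[
a_k:=\tr\big(P'\Phi^k(vv^\top)\big)=\E|X_k\cdots X_1v|_{P'}^2\le e^{2Rk}|v|_{P'}^2 .
\]
The map $\Phi$ acts on a space of dimension at most $d^2$, and its eigenvalues have modulus at most one. Let $\chi(t)=\det(\mathrm{Id}-t\Phi)$. By Cramer's rule, $\chi(t)\sum_ka_kt^k$ is a polynomial of degree less than $d^2$. Its value at $t=1/2$ thus has modulus at most $(3/2)^{d^2}\sum_{k<d^2}2^{-k}a_k$. Since $|\chi(1/2)|\ge2^{-d^2}$, \eqref{S} gives
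\[
\|P\|\le\tr(P'S^2)\le\Lambda^{6d}\sum_{k\ge0}2^{-k}a_k\le2\Lambda^{6d}(3e^{2R})^{d^2}|v|_{P'}^2 .
\]
Next apply the identity $vv^\top=\prod_{j\ge2}(\Sigma-\lambda_jI)/(\lambda_1-\lambda_j)$ to the vector $Su$. This gives
\[
|\ip{v}{Su}|\,|v|_{P'}\le(2e^R/\rho)^d|u|_P .
\]
By \eqref{S}, $|\ip{v}{Su}|\ge1/2$. The last two displays now imply \eqref{observe}.

\step{Step 3: The transposed chain avoids hyperplanes.}
Let $D=\Lambda^{10}$ and $T=\lceil\Lambda^{13}\rceil$. Let $u_n$ be the chain generated by $\tilde X_i^\top$, started at $v$ and normalized to unit length. Let $\tau$ be independent of the data and uniform on $\{T,\dots,2T-1\}$, and let $\mu$ be the law of $u_\tau$. We claim that
\begin{align}\label{spread}
\mu\big\{u:\ |\ip ux|\ge e^{-D}\big\}\ge\frac1{8d}\qquad\text{for every unit vector }x\in\cV .
\end{align}
This is a quantitative form of Furstenberg's observation that stationary measures of strongly irreducible products do not charge hyperplanes \cite{F}. The proof uses a variant of the functional behind Tyler's estimator and Forster's theorem \cite{Ty,Fo}.

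On the compact set $\cK=\{P:\ I\preceq P\preceq e^{2D}I\}$, define
\[
\Psi_a(P):=\int\log\ip{u}{Pu}\,d\mu(u)-a\log\det P,\qquad\psi(a):=\min_{\cK}\Psi_a .
\]
The function $\psi$ is concave, with slopes in $[-2dD,0]$. Divide $[\frac1{4d},\frac1{2d}]$ into $k=\lceil\sqrt D\rceil$ intervals of length $h=1/(4dk)$. The quantities $2\psi(a)-\psi(a-h)-\psi(a+h)$ at the $k-1$ interior points telescope to a sum of at most $2dDh$. Fix an interior point $a$ with
\begin{align}\label{second}
2\psi(a)-\psi(a-h)-\psi(a+h)\le4dDh/k ,
\end{align}
and let $P$ minimize $\Psi_a$ on $\cK$.

We first show that one step of the chain maps $P$ to an approximate minimizer. Let $A$ be an independent copy of $I+\eta\tilde X_1^\top$, so that $\|A^{\pm1}\|\le2$. Let $P_A\in\cK$ be obtained by truncating the eigenvalues of $A^\top PA$ to $[1,e^{2D}]$. Then $\frac14P_A\preceq A^\top PA\preceq4P_A$. Hence, for a unit vector $u$ and $u'=Au/|Au|$,
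\[
\ip{u}{P_Au}\le16\ip{u'}{Pu'},\qquad\det P_A\ge16^{-d}\det P .
\]
If $u\sim\mu$, then $u'$ has the law of $u_{\tau+1}$, which is within $1/T$ of $\mu$ in total variation. Since $0\le\log\ip{u'}{Pu'}\le2D\le2T$, we obtain
\begin{align}\label{near}
\E\Psi_a(P_A)\le\psi(a)+C .
\end{align}

We next show that $P_A$ is close to $P$. The arithmetic and harmonic means
\[
P_+=\tfrac12(P+P_A),\qquad P_-=2(P^{-1}+P_A^{-1})^{-1}
\]
belong to $\cK$ and satisfy
\[
\det P_+\det P_-=\det P\det P_A,\qquad\ip{u}{P_+u}\ip{u}{P_-u}\le\ip{u}{Pu}\ip{u}{P_Au}.
\]
The inequality is that of Anderson and Duffin \cite{AD}. It follows by taking $y$ proportional to $u$ in the formula $\ip{u}{P_-u}=2\min_y(|y|_P^2+|u-y|_{P_A}^2)$. With $\Delta=\log(\det P_+/\det P_-)$, we conclude that
\[
\psi(a+h)+\psi(a-h)\le\Psi_{a+h}(P_+)+\Psi_{a-h}(P_-)\le\psi(a)+\Psi_a(P_A)-h\Delta .
\]
By \eqref{second} and \eqref{near},
\[
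\E\Delta\le C/h+4dD/k\le Cd\sqrt D .
\]
If $r_i$ are the eigenvalues of $P^{-1}P_A$, then $e^\Delta=\prod_i(1+r_i)^2/(4r_i)$. Thus $\Delta\ge0$, and $\|A\|_P^2\le4\max_ir_i\le16e^\Delta$. Markov's inequality now shows that, with probability at least $1-1/(2L)$,
\[
\|\tilde X_1^\top\|_P\le\exp(CdL\sqrt D).
\]
For fixed $y,z$, the variable $\ip{y}{P\tilde X_1^\top z}=\ip{S^{-1}Py}{X_1Sz}$ has the form that appears in \eqref{smallball}, and the event there intersects the one just described. It follows that
\[
\|\tilde B^\top\|_P\le e^R\quad\text{for every }B\in\cX,\qquad\text{with }R=CdL\sqrt D .
\]

We can now apply \eqref{observe}. By \eqref{stay} and \eqref{poly}, $\mu\{s\le1/2\}\ge3/4$. Moreover, $\log|u|_P^2\ge0$ for unit vectors and $\Psi_a(P)\le\Psi_a(I)=0$. Therefore
\[
\tfrac34\big(\log\|P\|-Cd^2R\big)\le\int\log|u|_P^2\,d\mu\le a\log\det P\le\tfrac12\log\|P\| .
\]
So $\log\|P\|\le Cd^3L\sqrt D$, and $\psi(a)\ge-a\log\det P\ge-Cd^3L\sqrt D$.

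Finally, let $p$ be the left side of \eqref{spread}. Testing $\Psi_a$ on $I+(e^{2D}-1)xx^\top$ gives $\psi(a)\le\log2+2D(p-a)$. Hence $p\ge a-Cd^3L/\sqrt D\ge1/(8d)$, which is \eqref{spread}.

\step{Step 4: Return times and growth.}
Let $x_n=\tilde Z_nx$ for an arbitrary unit vector $x\in\cV$. Reversing the order of the factors shows that $\tilde Z_\tau^\top v$ has the law of the unnormalized chain of Step 3 at time $\tau$. By \eqref{spread}, with probability at least $1/(8d)$,
\[
|x_\tau|\ge|\ip{\tilde Z_\tau^\top v}{x}|\ge e^{-D}|\tilde Z_\tau^\top v| .
\]
By \eqref{stay}, \eqref{fast} and Azuma's inequality, $\log|\tilde Z_\tau^\top v|\ge\tau\eta(\lambda_1-\rho/16)$ outside an event of probability $CTe^{-\kappa/16}+e^{-c\rho^2T}$. Since $D\le T\eta\rho/16$, the two bounds together give $\log|x_\tau|\ge\tau\eta(\lambda_1-\rho/8)$. Comparing with \eqref{slow}, we find that
\[
\Pp\big(\exists k\le2T:\ s(x_k)\le1/4\big)\ge\frac1{10d}\qquad\text{for every starting point.}
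\]

Let $T_1=\lceil\Lambda^{15}\rceil$. By the Markov property, any given interval of $T_1$ steps contains a visit to $\{s\le1/4\}$ with probability at least $1-e^{-\kappa}$. Applying \eqref{stay} from the first such visit, and using \eqref{poly}, we get
\begin{align}\label{mostly}
\Pp\big(s(x_n)>1/2\big)\le e^{-\kappa}+CT_1e^{-\kappa/16}\le\eta\qquad(n\ge T_1).
\end{align}
Put $\phi(x)=\log\max\{|\ip xv|,|x|/2\}$, which is within $\log2$ of $\log|x|$. The increments of $\phi(x_n)$ are $O(\eta)$, and \eqref{t2} gives
\[
\E\big[\phi(x_{n+1})-\phi(x_n)\mid x_n\big]\ge\eta\lambda_1-C\eta^2-C\eta\,\mathbf 1\{s(x_n)>1/2\}.
\]
Let $T_2=\lceil\Lambda^{16}\rceil\ge T_1/\eta$. By \eqref{mostly}, the increment of $\phi$ over a block of $T_2$ steps has conditional mean at least $T_2(\eta\lambda_1-C\eta^2)$, whatever the state at the start of the block. Its absolute value is at most $C\eta T_2$. By Azuma's inequality, the complete blocks before time $n$ fall short of their conditional means by a total of $n\eta^2$ with probability at most $\exp(-cn\eta^2/T_2)$. When $n\ge\Lambda^{20}$, the incomplete block costs $O(n\eta^2)$. Thus
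\[
\Pp\big(\log|x_n|\le n(\eta\lambda_1-C\eta^2)\big)\le\exp(-n/\Lambda^{19})\qquad(n\ge\Lambda^{20}).
\]

We return to the original basis. Let $w\in\R^d$ satisfy $\ip wv\neq0$, and let $\bar w$ be its projection on $\cV$. By \eqref{S}, $|Z_nw|\ge|Z_n\bar w|\ge|\tilde Z_nS\bar w|$ and $|S\bar w|\ge|\ip wv|/|S^{-1}v|\ge|\ip wv|/2$. Therefore
\begin{align}\label{growth}
\Pp\Big(|Z_nw|\le\tfrac12|\ip wv|\,e^{n(\eta\lambda_1-C\eta^2)}\Big)\le\exp(-n/\Lambda^{19})\qquad\text{for }n\ge n_1:=\lceil\Lambda^{20}\rceil .
\end{align}

\step{Step 5: Conclusion.}
We have $\E(I+\eta X_1)^2\preceq(1+\eta\lambda_1)^2e^{\eta^2}I$. Hence $\tr(Z_n^\top Z_n)M_n^{-2}e^{-V_n}$ is a supermartingale that starts at $d$. By Ville's inequality, the upper bound in (a) fails with probability at most $\delta$.

For the lower bound, note that $\log M_n\le n\eta\lambda_1$. Summing \eqref{growth} with $w=v$ shows that the bound fails for some $n\ge n_1$ with probability at most $2\Lambda^{19}e^{-\Lambda}\le e^{-\kappa}$. By \eqref{stay}, inequality \eqref{fast} holds for $Z_nv$ at all $n<n_1$, outside an event of probability $Cn_1e^{-\kappa/16}$. The process $\exp(-Y_n-CV_n)$ is a supermartingale, so $Y_n\ge-CV_n-\log(1/\delta)$ for all $n$ with probability at least $1-\delta$. By \eqref{poly}, $e^{-\kappa}+Cn_1e^{-\kappa/16}\le e^{-\kappa/20}$. This proves (a).

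For (b), start Oja's algorithm at a unit vector $w$, and let $k\ge n_1$ satisfy $k\eta\rho\ge16\log(2/|\ip wv|)$. By \eqref{slow} and \eqref{growth}, it avoids $\{s\le1/4\}$ at times $1,\dots,k$ with probability at most $C\exp(-k/\Lambda^{19})$. If $s(w)\le1/4$, this applies to every $k\ge n_1$.

Now fix $n\ge n_0$. Sum this bound over the possible times of the last visit to $\{s\le1/4\}$ up to time $n$, and add the case of no visit. The probability of no visit in $(n-n_1,n]$ is then at most $e^{-\kappa}$. Applying \eqref{stay} from the first visit in that interval gives $\Pp(s(w_n)>1/2)\le e^{-\kappa/20}$. By \eqref{t3},
\[
\E s(w_{n+1})\le(1-\eta\rho)\,\E s(w_n)+\eta\rho\,e^{-\kappa/20}+C\eta^2\le(1-\eta\rho)\,\E s(w_n)+C\eta^2 .
\]
Iterating from $n_0$ proves (b). \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{negative}.}
Kifer \cite{K} showed that a rare factor which exchanges two axes can destroy the growth of a product. Such a factor is far from the identity and is not available here. We use long runs of diagonal factors instead. They produce exact cancellations between the data before the run and the data after it.

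\step{Step 1: Constructing the law.}
Let $C_1$ be large, depending only on $\eps$, and set
\begin{gather*}
m=\lceil C_1\eta^{-1}\log(2/\eta)\rceil,\qquad b=(1+\eta)^{-m},\qquad K=\lceil160\,m\log m\rceil,\qquad\ell_0=15Km,\\
r=\lceil2/\eps\rceil,\qquad J=\lceil r^2\eps^{-\ell_0}\rceil,\qquad T=rJ\ell_0,\qquad N=\lceil K\log^2T\rceil .
\end{gather*}
Up to factors that depend on $\eps$ but not on $C_1$, the number $N$ is at most $m^5\log^3m$, and hence at most $C_1^6\eta^{-6}$. Also $b\le e^{-m\eta/2}\le(\eta/2)^{C_1/2}$. So $Nb\le\eps$ when $C_1$ is large enough.

We work in $(\R^2)^{\otimes N}$, so $d=2^N$. Let $e_0,e_1$ be the standard basis of $\R^2$. For $1\le j\le N$, let $\Pi_j$ act as $e_1e_1^\top$ on the $j$th factor and as the identity on the others, and let
\[
\pi_j=\frac1{2K}\exp\big(-\sqrt{j/K}\big).
\]
Comparison with an integral shows that these weights sum to at most one. Give the remaining weight $\pi_0$ to $\Pi_0=0$. Each time $i$ is, independently, of one of two types.
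\begin{itemize}
\item With probability $\eps$ it is a \emph{noise} time. We draw a label $j$ from $\pi$ and set $X_i=\Pi_j$.
\item Otherwise it is a \emph{signal} time. We draw independent uniform signs $\xi_{i1},\dots,\xi_{iN}$ and set
\[
X_i=z_iz_i^\top,\qquad z_i=\bigotimes_{j=1}^N\frac{e_0+\xi_{ij}\sqrt b\,e_1}{\sqrt{1+b}} .
\]
\end{itemize}
The mean is the diagonal matrix
\[
\Sigma=(1-\eps)\Big(\frac{\diag(1,b)}{1+b}\Big)^{\otimes N}+\eps\sum_j\pi_j\Pi_j .
\]
Its entry at $v=e_0^{\otimes N}$ is at least $(1-\eps)(1-Nb)\ge1-2\eps$. All its other entries are at most $b+\eps\le2\eps$. Every nonzero matrix in the support has probability at least $\min\{2^{-N-1},\eps\pi_N\}$, and \eqref{smallball} holds with $L$ equal to the reciprocal of this number. Hence $\log(dL)\le C_\eps\eta^{-6}$.

\step{Step 2: Exact cancellations.}
Let $i<i'$ be signal times with exactly $\ell$ noise times between them, $n_j$ of which have label $j$. Let $H_{i,i'}$ be the product of the factors $I+\eta X_t$ over these noise times only. Then
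\[
g(i,i'):=\ip{z_{i'}}{H_{i,i'}z_i}=\prod_{j=1}^N\frac{1+\xi_{ij}\xi_{i'j}(1+\eta)^{n_j-m}}{1+b}.
\]
This vanishes as soon as one index $j\ge1$ has $n_j=m$ and $\xi_{ij}\ne\xi_{i'j}$. We claim that, given the types of all times,
\begin{align}\label{zero}
\Pp\big(g(i,i')\ne0\big)\le e\,\ell^{-7/2}\qquad\text{if }\ell_0\le\ell\le T .
\end{align}

The vector $(n_j)_{j\ge0}$ has the law of independent Poisson variables with means $\ell\pi_j$, conditioned to have sum $\ell$. By Stirling's formula, the conditioning event has probability at least $1/(e\sqrt\ell)$. With $p_j=\Pp(\mathrm{Poisson}(\ell\pi_j)=m)$, it follows that
\[
\Pp\big(g(i,i')\ne0\big)\le e\sqrt\ell\,\prod_{j=1}^N(1-p_j/2)\le e\sqrt\ell\,\exp\Big(-\frac12\sum_{j=1}^Np_j\Big).
\]
Put $y=\log(\ell/(2Km))$ and $h=1/(2\sqrt m)$, so that $2\le y\le\log T$. At least $Khy$ integers $j$ satisfy $y-h\le\sqrt{j/K}\le y$, and all of them lie in $[1,N]$. For each of them $\ell\pi_j=m+t$ with $0\le t\le\sqrt m$, and so
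\[
p_j\ge\frac{1}{e\sqrt m}\Big(1+\frac tm\Big)^me^{-t}\ge\frac{e^{-3/2}}{\sqrt m}\ge\frac1{5\sqrt m}.
\]
Thus $\sum_jp_j\ge Ky/(10m)\ge16y\log m$. For large $m$ we have $2Km\le m^3$, so $\log\ell\le y+3\log m\le2y\log m$. Hence $\sum_jp_j\ge8\log\ell$, and \eqref{zero} follows.

\step{Step 3: Cutting the product.}
Divide $\{1,\dots,T\}$ into $r$ consecutive parts, each made of $J$ blocks of length $\ell_0$. Call a block \emph{quiet} if it contains only noise times. Let $\mathcal G$ be the event that
\begin{itemize}
\item every part contains a quiet block, and
\item $g(i,i')=0$ whenever $i<i'\le T$ are signal times on opposite sides of a quiet block.
\end{itemize}
The first requirement fails with probability at most $r\exp(-J\eps^{\ell_0})\le re^{-r^2}\le\eps/2$.

For the second, condition on a given block being quiet. The types on its two sides remain independent. On either side, and for each $k\ge0$, the expected number of signal times separated from the block by exactly $k$ noise times is at most $1/\eps$. So the expected number of pairs on opposite sides with $\ell$ noise times between them is at most $\ell/\eps^2$. By \eqref{zero}, the second requirement fails with probability at most
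\[
rJ\eps^{\ell_0}\cdot\frac e{\eps^2}\sum_{\ell\ge\ell_0}\ell^{-5/2}\le\frac{2er^3}{\eps^2}\sum_{\ell\ge\ell_0}\ell^{-5/2}\le\frac\eps2
\]
when $C_1$ is large. Hence $\Pp(\mathcal G)\ge1-\eps$.

On $\mathcal G$, choose one quiet block in each part. These blocks cut the remaining times into $r+1$ stretches, each of length at most $2T/r\le\eps T$. Expand every signal factor $I+\eta z_iz_i^\top$ in $Z_T$. This writes $Z_T$ as a sum over sets $U$ of signal times, where $\eta z_iz_i^\top$ is used for $i\in U$ and $I$ is used at the other signal times.

The term of $U$ contains the scalar factor $g(i,i')$ for each pair of consecutive elements of $U$. It therefore vanishes unless $U$ lies in a single stretch. Its norm is always at most $\eta^{|U|}(1+\eta)^\nu$, where $\nu$ is the number of noise times up to $T$. Summing over $U$, we get
\begin{align}\label{cut}
\|Z_T\|\le(r+1)(1+\eta)^{\nu+\eps T}\qquad\text{on }\mathcal G .
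\end{align}
Outside $\mathcal G$ we use $\|Z_T\|\le(1+\eta)^T$. Since $\E\nu=\eps T$ and $\log(r+1)\le\eps T\log(1+\eta)$,
\[
\E\log\|Z_T\|\le4\eps T\log(1+\eta).
\]

\step{Step 4: Conclusion.}
By the Furstenberg--Kesten theorem \cite{FK}, $n^{-1}\log\|Z_n\|$ converges almost surely to $\inf_nn^{-1}\E\log\|Z_n\|$. By Step 3, this limit is at most $4\eps\log(1+\eta)$. Concavity gives $\log(1+\eta t)\ge t\log(1+\eta)$ for $t\in[0,1]$. In particular $\log M_n\ge n\lambda_1\log(1+\eta)$, and the first assertion follows because $\lambda_1\ge4/5$.

The same inequality gives
\[
\log\|Z_n\|\ge\sum_{i<n}\log|(I+\eta X_{i+1})w_i|\ge\log(1+\eta)\sum_{i<n}\ip{w_i}{X_{i+1}w_i}.
\]
By the strong law for bounded martingale differences, replacing $X_{i+1}$ by $\Sigma$ changes the last sum by $o(n)$ almost surely. Since $\Sigma\succeq\frac45vv^\top$, the second assertion follows. \qed

\begin{remark}
In a separable Hilbert space, one law defeats all rational step sizes in $(0,1]$. Enumerate them as $\eta_1,\eta_2,\dots$ and build copy $a$ of the example with parameters $\eta_a$ and $\eps_a=2^{-a}\eps$. On the infinite tensor product based at $e_0\otimes e_0\otimes\cdots$, use the noise of copy $a$ with probability $\eps_a$. Otherwise use the tensor product of independent signal vectors from all copies, which exists because $\sum_aN_ab_a\le\eps$. The bounds on the entries of $\Sigma$ are unchanged.

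At step size $\eta_a$, the factor of $g$ that comes from copy $a$ satisfies \eqref{zero}, with $\ell$ counting the noise times of that copy. Call a block quiet if it contains only such times. Then \eqref{cut} holds with probability at least $1-\eps_a$, with $\nu$ counting all noise times, and both almost sure conclusions of Theorem \ref{negative} follow as before.
\end{remark}

\begin{remark}
The loss of order $V_n$ in the lower bound of Theorem \ref{positive}(a) is unavoidable, as the example $X_i=\zeta_ivv^\top$ with fair Bernoulli variables $\zeta_i$ shows. In Theorem \ref{negative} the loss is of order $n\eta=V_n/\eta$. So a lower bound that is valid for all step sizes must lose a factor of order at least $(\log(dL))^{1/6}$ in front of $V_n$, even when $\rho\ge1/2$.

We do not know whether $L$ can be removed from \eqref{condition}. The noise matrices $\Pi_j$ have large rank, so we also do not know whether a condition free of $d$ and $L$ suffices when every $X_i$ has rank one.
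\end{remark}

\end{document}
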